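# A Short Proof of Risk Convergence for Statistical Inference on Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the graph inference model of Biau and Bleakley, the law of a pair of vertices and of its edge label varies with the size of the graph and converges weakly. Their main theorem states that the optimal reconstruction risk then converges, provided that the class of rules satisfies a compactness condition and a boundary condition. We give a short proof which starts from the definition of weak convergence and uses one partition of unity and dominated convergence for series. It shows that the risks converge uniformly over the class, and it does not need the compactness condition. The same argument covers convex risks.

*Index Terms* — Graph reconstruction, Classification, Weak convergence, Uniformity classes, Partitions of unity.

*AMS Classification*: 60B10, 62G20, 68Q32.

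## 1 Introduction

Many networks are only partly observed. In biology, for instance, one may have measurements on a large set of proteins and yet know the interactions of only a few. *Graph reconstruction* consists in using the observed part to decide which of the other pairs of vertices are linked.

Vert and Yamanishi [8] treated this task as a supervised learning problem, and Biau and Bleakley [2] gave it a statistical model in which the sampling distribution may depend on the number $n$ of vertices. Two questions arise in this model. The first is how well the best rule of a class can be learned from the data. Rates of order $1/\sqrt n$ are given in [2], and Papa, Bellet and Clémençon [5] later obtained rates of order $\log n/n$. The second question, which concerns us here, is whether the risk of the best rule converges when the sampling distribution does.

The main result of [2], Theorem 3.1, gives a positive answer in four stages. The boundary condition is transferred to symmetric differences of decision regions. The uniformity theorem of Billingsley and Topsøe [4] is applied to these differences. The risk of each fixed rule is shown to converge by the mapping theorem. Finally, equicontinuity and compactness allow a passage to the infimum.

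One can shorten this by applying [4] directly to the sets on which the rules err, but the work then lies inside the cited theorem. Its classical proof (see Ranga Rao [6], Billingsley and Topsøe [4], and Bhattacharya and Ranga Rao [1], Section 2) selects small balls with null boundaries, turns them into disjoint cells, checks that the cells still have null boundaries, and applies the portmanteau theorem and Scheffé's lemma [7]. One could also appeal to Skorokhod's representation theorem, or to the fact that the Prokhorov distance metrizes weak convergence. The usual proofs of these results again combine a partition into small cells with the portmanteau theorem, and then add a coupling or an enlargement of the cells (Billingsley [3], Section 6).

Our proof uses none of these theorems. It rests on two observations.

- First, the cells can be replaced by continuous weights summing to one. The masses of these weights converge by the definition of weak convergence. No null boundaries have to be arranged, and the portmanteau theorem is not needed.

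- Second, it is enough to approximate the loss from below. The approximation error is then integrated only against the limit law, which is the law that the boundary condition controls. The opposite inequality follows on replacing the loss $\ell$ by $1-\ell$.

The plan of discretizing and then arguing as in Scheffé's lemma comes from the works cited above, and Lemma 3.1 below is a form of the sufficiency half of the Billingsley–Topsøe theorem. Partitions of unity are a standard tool, and passing to complements is familiar from the theory of the Prokhorov distance. The uniform convergence that we obtain could also be deduced from [4]. Our contribution is the short and self-contained proof.

Section 2 recalls the model. The main theorem is stated in Section 3, and its convex counterpart in Section 4. Section 5 contains the proofs.

## 2 The problem of graph reconstruction

Let $\mathcal X$ be a separable Banach space. In [2], the vertices of a graph of size $n\ge 2$ are independent, identically distributed, nonatomic random elements of $\mathcal X$. Each pair carries the label $+1$ if it is joined by an edge and $-1$ if it is not. All labelled pairs have the law of a generic triple $(\mathbb X_1^n,\mathbb X_2^n,\mathbb Y^n)$, and only this law matters below.

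We write $\mathcal Z=\mathcal X\times\mathcal X$ and $\mathbb Z^n=(\mathbb X_1^n,\mathbb X_2^n)$. We give $\mathcal Z$ the norm $\|(x_1,x_2)\|=\|x_1\|+\|x_2\|$; an equivalent norm would lead to the same hypotheses. The set $\{-1,1\}$ has the discrete topology.

**Assumption 2.1.** There is a random element $(\mathbb Z,\mathbb Y)$ of $\mathcal Z\times\{-1,1\}$, with $\mathbb Z=(\mathbb X_1,\mathbb X_2)$, which is the limit in distribution of $(\mathbb Z^n,\mathbb Y^n)$. That is,
$$\mathbb E h(\mathbb Z^n,\mathbb Y^n)\to\mathbb E h(\mathbb Z,\mathbb Y)$$
for every bounded continuous $h:\mathcal Z\times\{-1,1\}\to\mathbb R$.

A *reconstruction rule* is a Borel map $g:\mathcal Z\to\{-1,1\}$. Its risk at size $n$ and its limit risk are
$$\mathbf R^n(g)=\mathbb P\{g(\mathbb Z^n)\ne\mathbb Y^n\},\qquad \mathbf R(g)=\mathbb P\{g(\mathbb Z)\ne\mathbb Y\}.$$
The rules in [2] are symmetric in the two vertices, but we do not need this. We denote by $G=\{z:g(z)=1\}$ the decision region of $g$ and by $\partial G$ its boundary. For $\delta>0$, we let $(\partial G)^\delta$ be the open set of points at distance less than $\delta$ from some point of $\partial G$. All classes of functions are assumed nonempty, and $t_+=\max(t,0)$.

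## 3 Asymptotic risk behavior

### 3.1 A comparison bound

The following lemma compares the expected value of a loss at size $n$ with its expected value in the limit. The remainder $\Delta_n(\delta)$ is the same for all losses.

**Lemma 3.1** *Suppose that Assumption 2.1 holds, and fix $\delta>0$. There is a sequence $\Delta_n(\delta)\to0$ with the following property. If $\ell:\mathcal Z\times\{-1,1\}\to[0,1]$ and $w:\mathcal Z\to[0,\infty)$ are bounded Borel functions such that*
$$|\ell(z,y)-\ell(z',y)|\le w(z)\quad\text{whenever }\|z-z'\|<\delta\text{ and }y=\pm1,\tag{3.1}$$
*then, for every $n$,*
$$\big|\mathbb E\ell(\mathbb Z^n,\mathbb Y^n)-\mathbb E\ell(\mathbb Z,\mathbb Y)\big|\le\mathbb Ew(\mathbb Z)+\Delta_n(\delta).$$

### 3.2 Convergence of the optimal risk

Applied to the binary loss, the lemma gives the main theorem.

**Theorem 3.1** *Suppose that Assumption 2.1 holds, and let $\mathcal G$ be a class of reconstruction rules satisfying*

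- **(H2)** $\displaystyle\lim_{\delta\to0}\ \sup_{g\in\mathcal G}\ \mathbb P\{\mathbb Z\in(\partial G)^\delta\}=0.$

*Then $\sup_{g\in\mathcal G}|\mathbf R^n(g)-\mathbf R(g)|\to0$. In particular,*
$$\inf_{g\in\mathcal G}\mathbb P\{g(\mathbb X_1^n,\mathbb X_2^n)\ne\mathbb Y^n\}\to\inf_{g\in\mathcal G}\mathbb P\{g(\mathbb X_1,\mathbb X_2)\ne\mathbb Y\}\quad\text{as }n\to\infty.$$

We have kept the label **(H2)** from [2]. Theorem 3.1 of that paper asserts the last display for symmetric rules, under the further condition **(H1)** that $\mathcal G$ is compact for the pseudo-distance $\mathbb E|g(\mathbb Z)-g'(\mathbb Z)|$. It is therefore contained in the statement above.

Since the convergence is uniform, it applies at once to rules chosen from the data. We assume, as usual, that the risks of such rules are measurable.

**Corollary 3.1** *In the setting of Theorem 3.1, let $g_n\in\mathcal G$ be data-dependent rules such that $\mathbb E\mathbf R^n(g_n)-\inf_{g\in\mathcal G}\mathbf R^n(g)\to0$. Then both $\mathbb E\mathbf R^n(g_n)$ and $\mathbb E\mathbf R(g_n)$ tend to $\inf_{g\in\mathcal G}\mathbf R(g)$.*

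For empirical risk minimization over a class of finite Vapnik–Chervonenkis dimension, inequality (3.2) of [2] bounds the difference in this hypothesis by a constant times $n^{-1/2}$. Thus **(H1)** can also be removed from Corollary 3.2 of [2].

We close the section with two examples on the role of the conditions.

**Example: threshold rules.** Let $g_a(x_1,x_2)=1$ if and only if $\|x_1-x_2\|<a$, where $a$ ranges over an arbitrary nonempty set $A\subset(0,\infty)$. The map $\rho(x_1,x_2)=\|x_1-x_2\|$ is $1$-Lipschitz and equals $a$ on $\partial G_a$, so
$$(\partial G_a)^\delta\subset\{z:|\rho(z)-a|<\delta\}.$$
If the distribution function of $\rho(\mathbb Z)$ is continuous, it is uniformly continuous, and **(H2)** follows. Condition **(H1)** may fail. For instance, take $\mathbb Z$ uniform on $[0,1]^2$ and $A=(1/2,1)$. As $a\downarrow1/2$, the rules $g_a$ converge to $g_{1/2}$, which is at positive pseudo-distance from each member of the class.

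**Example: collapsing vertices.** Condition **(H2)** cannot be omitted, even when **(H1)** holds. Let the vertices be uniform on $[0,1/n]$ and let every edge be present, so that $\mathbb Z=(0,0)$ and $\mathbb Y=1$. Let $\mathcal G$ consist of the single rule $g$ that predicts an edge exactly when $x_1\ne x_2$. Then $\mathbf R^n(g)=0$ for all $n$, while $\mathbf R(g)=1$.

## 4 Convex risk minimization

Boosting and support vector machines use real-valued functions and a convex cost. Let $\mathcal F$ be a class of Borel functions $f:\mathcal Z\to[-B,B]$, and let $\phi:\mathbb R\to[0,\infty)$ be Lipschitz on $[-B,B]$ with constant $L_B$. This includes the convex costs considered in [2]. Set
$$\mathbf A^n(f)=\mathbb E\phi(-f(\mathbb Z^n)\mathbb Y^n),\qquad\mathbf A(f)=\mathbb E\phi(-f(\mathbb Z)\mathbb Y).$$

Let $D_f(\delta,\varepsilon)$ be the set of those $z$ for which the open ball of center $z$ and radius $\delta$ contains two points $z',z''$ with $|f(z')-f(z'')|>\varepsilon$. This set is open, because the two points stay in the ball when its center moves slightly.

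**Theorem 4.1** *Suppose that Assumption 2.1 holds, and that $\mathcal F$ satisfies*

- **(C2)** *for every $\varepsilon>0$,* $\displaystyle\ \lim_{\delta\to0}\ \sup_{f\in\mathcal F}\ \mathbb P\{\mathbb Z\in D_f(\delta,\varepsilon)\}=0.$

*Then $\sup_{f\in\mathcal F}|\mathbf A^n(f)-\mathbf A(f)|\to0$. In particular,*
$$\inf_{f\in\mathcal F}\mathbf A^n(f)\to\inf_{f\in\mathcal F}\mathbf A(f)\quad\text{as }n\to\infty.$$

This gives Theorem 4.1 of [2] without its compactness condition **(C1)**.

## 5 Proofs

### 5.1 Proof of Lemma 3.1

Let $(z_i)_{i\ge1}$ be dense in $\mathcal Z$, and let $S_i$ be the open ball of center $z_i$ and radius $\delta/2$. Put
$$u_i(z)=2^{-i}\big(\delta/2-\|z-z_i\|\big)_+,\qquad\psi_i=\frac{u_i}{\sum_ju_j}.$$
The denominator is continuous, since the series converges uniformly, and it is positive, since the balls cover $\mathcal Z$. So the $\psi_i$ are continuous and nonnegative, they sum to $1$, and $\psi_i$ vanishes outside $S_i$.

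For $i\ge1$ and $y=\pm1$, define
$$p^n_{iy}=\mathbb E\big\{\psi_i(\mathbb Z^n)\mathbf 1_{\{\mathbb Y^n=y\}}\big\},\qquad p_{iy}=\mathbb E\big\{\psi_i(\mathbb Z)\mathbf 1_{\{\mathbb Y=y\}}\big\},$$
and set
$$\Delta_n(\delta)=\sum_{i,y}(p_{iy}-p^n_{iy})_+.$$
Each term of this series tends to $0$ by Assumption 2.1 and is at most $p_{iy}$. As $\sum_{i,y}p_{iy}=1$, dominated convergence gives $\Delta_n(\delta)\to0$.

Now let $\ell$ and $w$ satisfy (3.1), and put $c_{iy}=\inf_{z'\in S_i}\ell(z',y)\in[0,1]$. If $z\in S_i$, every point of $S_i$ is at distance less than $\delta$ from $z$, so $\ell(z,y)-w(z)\le c_{iy}\le\ell(z,y)$. Averaging with the weights $\psi_i(z)$, we obtain, for all $z$ and $y$,
$$\ell(z,y)-w(z)\le\sum_ic_{iy}\psi_i(z)\le\ell(z,y).\tag{5.1}$$
Hence
$$\begin{aligned}
\mathbb E\ell(\mathbb Z,\mathbb Y)-\mathbb Ew(\mathbb Z)
&\le\sum_{i,y}c_{iy}\,p_{iy}&&\text{(by the left half of (5.1))}\\
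&\le\sum_{i,y}c_{iy}\,p^n_{iy}+\Delta_n(\delta)&&\text{(since }0\le c_{iy}\le1)\\
&\le\mathbb E\ell(\mathbb Z^n,\mathbb Y^n)+\Delta_n(\delta)&&\text{(by the right half of (5.1)).}
\end{aligned}$$
This is one of the two required inequalities. The other follows on replacing $\ell$ by $1-\ell$, which satisfies (3.1) with the same $w$. ■

### 5.2 Proof of Theorem 3.1

Fix $\delta>0$ and $g\in\mathcal G$. Suppose that $\|z-z'\|<\delta$ and $g(z)\ne g(z')$. The segment from $z$ to $z'$ is connected and meets both $G$ and its complement. It therefore meets $\partial G$, and so $z\in(\partial G)^\delta$. Thus (3.1) holds with
$$\ell(z,y)=\mathbf 1_{\{g(z)\ne y\}},\qquad w=\mathbf 1_{(\partial G)^\delta}.$$
By Lemma 3.1,
$$\Big|\inf_{g\in\mathcal G}\mathbf R^n(g)-\inf_{g\in\mathcal G}\mathbf R(g)\Big|\le\sup_{g\in\mathcal G}|\mathbf R^n(g)-\mathbf R(g)|\le\sup_{g\in\mathcal G}\mathbb P\{\mathbb Z\in(\partial G)^\delta\}+\Delta_n(\delta).$$
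Take the upper limit as $n\to\infty$, then let $\delta\to0$ and use **(H2)**. ■

### 5.3 Proof of Theorem 4.1

Let $M>0$ be an upper bound for $\phi$ on $[-B,B]$. Fix $\delta,\varepsilon>0$ and $f\in\mathcal F$, and put
$$\ell(z,y)=\frac{\phi(-f(z)y)}{M},\qquad w=\frac{L_B\,\varepsilon}{M}+\mathbf 1_{D_f(\delta,\varepsilon)}.$$
For $z\in D_f(\delta,\varepsilon)$, condition (3.1) holds because $0\le\ell\le1$. For any other $z$, it holds because $\|z-z'\|<\delta$ implies $|f(z)-f(z')|\le\varepsilon$. By Lemma 3.1,
$$\sup_{f\in\mathcal F}|\mathbf A^n(f)-\mathbf A(f)|\le L_B\,\varepsilon+M\sup_{f\in\mathcal F}\mathbb P\{\mathbb Z\in D_f(\delta,\varepsilon)\}+M\Delta_n(\delta).$$
Take the upper limit as $n\to\infty$, let $\delta\to0$ using **(C2)**, and then let $\varepsilon\to0$. The convergence of the infima follows as in Section 5.2. ■
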